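\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\bX}{\mathbf X}\newcommand{\by}{\mathbf y}\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\br}{\mathbf r}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bh}{\mathbf h}
\newcommand{\bz}{\mathbf z}\newcommand{\bD}{\mathbf D}\newcommand{\bI}{\mathbf I}
\newcommand{\bbeta}{\boldsymbol\beta}\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bOmega}{\boldsymbol\Omega}\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\PP}{\mathbb P}\newcommand{\QQ}{\mathbb Q}\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}\newcommand{\cR}{\mathcal R}
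\newcommand{\op}{o_{\rm p}}\newcommand{\Op}{O_{\rm p}}

\title{\large\bf The Sample-Size Cost of Exactly Independent Model-X $p$-values
in High-Dimensional Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chang, Li, Tang and Zhu (2025) use model-X knockoffs to obtain asymptotically
independent $p$-values in very sparse linear models. We determine what it costs to
have this property exactly. The feature law is known, and each null $p$-value must be
uniform and independent of the other $p$-values, given the other features and the
response, for every response model and every sample size $n$. In an $s$-sparse Gaussian
linear model with $d$ features, a well-conditioned precision matrix of bounded
$\ell_1$-norm and $s\log d=o(n)$, there is no first-order cost for signals that are not
neighbors in the precision graph. When $n$ is of order $\log d$, a cost appears even
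for i.i.d.\ features. If the response depends symmetrically on a fixed number $k$ of
them, the Benjamini-Hochberg procedure with exact $p$-values can find all $k$ at the
sharp threshold $n=\min\{1/J_1,(2k-1)/J_k\}\log d$, where $J_c$ is the mutual
information between the response and $c$ of the signals. For valid but dependent
$p$-values the threshold is $(k/J_k)\log d$. The ratio is below two and approaches two
in Gaussian linear models. For i.i.d.\ features and any response, a finite-sample
reduction turns a support recovery method, run with extra noise features, into exact
$p$-values from twice the data. For dependent features no constant factor suffices: we
give a binary design with nearly identity covariance for which the factor is of
order $k$.
\end{abstract}

\noindent{\sl Keywords:} Benjamini-Hochberg procedure, conditional randomization test,
false discovery rate, independent $p$-values, lower bound, model-X knockoff.

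\section{Introduction}

\subsection{Overview}

The procedure of Benjamini and Hochberg (1995), abbreviated BH, controls the false
discovery rate (FDR) when each null $p$-value is uniform and independent of the others.
Marginal validity is not enough, even for two-sided Gaussian tests (Dobriban, 2026).
In regression, however, the natural $p$-value for one feature is computed from all the
features, so the $p$-values are dependent.

One remedy is to design the $p$-values so that they become independent. Sarkar and Tang
(2022) do this in low-dimensional linear models, using the knockoffs of Barber and
Cand\`es (2015) to form an estimator with independent coordinates; see also Biswas and
Ramdas (2026). Chang et al.\ (2025) carry the idea to high dimensions. They debias the
Lasso on a design augmented by model-X knockoffs and show that the differences between
original and knockoff coefficients are asymptotically independent. Their FDR guarantee
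is asymptotic. It needs a linear model, sparsity $s\ll n^{1/2}(\log d)^{-3/2}$, and at
least $\log\log d$ strong signals, and they leave other response models open. This paper
asks how far that program can be taken.

\subsection{Independence in model-X inference}

When the feature law is known, the conditional randomization test of Cand\`es et al.\
(2018) gives $p$-values that are valid for every response model. They can be powerful
(Wang and Janson, 2022), but they are dependent (Li and Cand\`es, 2021). Knockoff signs
are exactly independent, but carry one bit each, or a few bits with multiple knockoffs
(Gimenez and Zou, 2019). Bates et al.\ (2020) obtain independent $p$-values in genetic
trio studies by separating the randomness used for different regions.

The limitations known to us concern particular constructions. Li and Fithian (2021) show
that fixed-X knockoffs lose their power when the least-squares estimates are strongly
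correlated, and Chakraborty et al.\ (2026) study the power of masking methods in a normal
means problem. Without any independence requirement, the sample size needed to recover a
sparse support from i.i.d.\ features is well understood (Jin et al., 2011; Aksoylar et
al., 2017; Scarlett and Cevher, 2017). We know of no earlier lower bound that applies to
all exactly independent model-X $p$-values and exceeds this recovery limit.

\subsection{The question and our contributions}

We call $p$-values \emph{exact} if each null $p$-value is uniform and independent of the
others, conditionally on the other features and the response. We compare them with
$p$-values that are only required to be valid one at a time.

Our main result, Theorem \ref{thm:sharp}, concerns i.i.d.\ features and a response that
depends symmetrically on a fixed number $k$ of them. With $J_c$ the mutual information
between the response and $c$ signals, the sharp sample sizes for finding all the signals
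are
\[
\frac{k}{J_k}\log d\quad\text{(valid $p$-values)},\qquad
\min\Big\{\frac1{J_1},\frac{2k-1}{J_k}\Big\}\log d\quad\text{(BH with exact $p$-values)}.
\]
The gap is present in the linear model with identity covariance, so it is not caused by
correlation among features. It arises because one rule must serve all $\binom dk$
possible supports. The lower bound conditions on the event that all $d$ $p$-values are
small, and shows that a powerful rule would then need more well-fitting supports than
the data can hold.

Three further results locate this gap. For well-conditioned Gaussian linear models with
$s\log d=o(n)$, Theorem \ref{thm:gauss} gives exact knockoff $p$-values in polynomial
time, and for isolated signals they match the best valid $p$-values to first order. For
i.i.d.\ features and an arbitrary response, Theorem \ref{thm:two} shows that twice the
sample size of exact support recovery, among a constant factor more features, is enough.
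For a dependent binary design with nearly identity covariance, Theorem \ref{thm:k} shows
that independence costs a factor of order $k$.

\subsection{Notation and organization}

Let $[d]=\{1,\dots,d\}$. The columns of $\bX$ indexed by $B$ form $\bX_B$, and $\bX_{-j}$
omits column $j$. The event $\{P_B\le q\}$ means that $P_j\le q$ for all $j\in B$. We
write $|\cdot|_2$ for the Euclidean norm and $\|\cdot\|_1$ for the largest absolute
column sum. Logarithms are natural, $1/0=\infty$, the level $\alpha\in(0,1)$ is fixed,
and limits are taken as $d\to\infty$. Section \ref{sec:method} gives the constructions,
Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their
scope. All proofs are in the Supplementary Material.

\section{Methodology}\label{sec:method}

\subsection{Setting and background}

We observe $n$ independent copies of $(\bx,y)$, collected in $(\bX,\by)$. The law of
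$\bx=(x_1,\dots,x_d)^\top$ is known. The hypothesis $H_{0,j}$ states that $y$ is
independent of $x_j$ given $\bx_{-j}$. A \emph{rule} is a possibly randomized map from
$(\bX,\by)$ to $(P_1,\dots,P_d)\in[0,1]^d$.

\begin{definition}\label{def}
Fix $j$ and any value of $(\bX_{-j},\by)$, and draw $\bX_j$ from its conditional law
given $\bX_{-j}$. A rule is \emph{valid} if $\PP(P_j\le t)\le t$ for all $t$ in every
such experiment. It is \emph{exact} if, in every such experiment, $P_j$ is uniform and
independent of $P_{-j}$.
\end{definition}

Let $\cR$ be the rejection set of BH at level $\alpha$, and let $R_j$ be the number of
rejections after $P_j$ is replaced by zero. For an exact rule and any response model with
$d_0$ true nulls, the usual leave-one-out identity gives
\[
{\rm FDR}=\sum_{j\ {\rm null}}\E\frac{I(P_j\le\alpha R_j/d)}{R_j}=\frac{d_0}{d}\,\alpha .
\]
Hence only power remains to be studied. The \emph{randomization $p$-value} of a statistic
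$T$ for feature $j$ is $\PP(T^*>T)+U\,\PP(T^*=T)$. Here $T^*$ is recomputed with $\bX_j$
redrawn, the probabilities are conditional on the data, and $U$ is an independent uniform
variable. This $p$-value is uniform in the experiment of Definition \ref{def}.

\subsection{Exact $p$-values from Gaussian knockoffs}

Let $\bx\sim\mathcal N(\mathbf 0,\bSigma)$ and $\bOmega=\bSigma^{-1}$. Like Chang et al.\
(2025), we test with the difference between a feature and its knockoff. We screen before
drawing the knockoffs, as do Barber and Cand\`es (2019), and correlate with a residual,
as do Liu et al.\ (2022). Exactness requires a residual that does not use the
differences. To keep its variance small, we make the knockoffs of strong features close
to the originals.

\begin{algo}[Knockoffs chosen from a pilot sample]\label{alg:gauss}
Given $\delta\in(0,1/4)$, set aside two batches of $n_0=\lceil\delta n\rceil$ rows.

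\noindent{\bf Step 1.} Compute the Lasso estimator $\hat\bbeta$ on the first batch.

\noindent{\bf Step 2.} On the second batch compute
$\mathbf b=\hat\bbeta+n_0^{-1}\bOmega\bX^\top(\by-\bX\hat\bbeta)$. Let
$A=\{j:b_j^2\ge\delta n^{-1}\log d\}$ and $\bDelta={\rm diag}(\Delta_j:j\in A)$, where
\[
\Delta_j=\max\Big\{\sum_{l\in A}|\Omega_{j,l}|,\ \frac{\delta nb_j^2}{\log d}\Big\}.
\]

\noindent{\bf Step 3.} For each remaining row draw a standard normal vector
$\boldsymbol\xi$, and put
\[
\bu_A=\bDelta^{-1}(\bOmega\bx)_A+
(\bDelta^{-1}-\bDelta^{-1}\bOmega_{A,A}\bDelta^{-1})^{1/2}\boldsymbol\xi,\qquad
\bu_{A^{\rm c}}=\mathbf 0,\qquad \bv=\bx-\bu .
\]
Stack these rows into $\bU$ and $\bV$, and let $\br=\by-\bV\hat\bbeta$ on these rows.

\noindent{\bf Step 4.} For $j\in A$ let $t_j=\Delta_j^{1/2}\bU_j^\top\br/|\br|_2$ and
$P_j=2\{1-\Phi(|t_j|)\}$. For $j\notin A$, or if $\br=\mathbf 0$, draw $P_j$ uniformly.
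\end{algo}

The square root exists because $\bDelta-\bOmega_{A,A}$ is diagonally dominant. The vector
$\bx-2\bu$ is a Gaussian knockoff whose diagonal parameter $\bD$ is $2\bDelta^{-1}$ on
$A$ and zero elsewhere.

\subsection{Exact $p$-values for independent features}

When evidence concerns a group of features jointly, it has to be shared among their
$p$-values. The next lemma does this.

\begin{lemma}\label{lem:block}
Let $(V_j)_{j\in K}$ be finitely many independent random elements, and let $\sE_B$
integrate out $V_B$. Let $q\in(0,1)$, and let $f(V_K)\in[0,1]$ satisfy
\[
\sum_{\emptyset\ne B\subseteq K}q^{-|B|}\sE_Bf\le\kappa\quad\text{everywhere}.
\]
Then one can draw $P_K$ given $V_K$ so that $\PP(P_K\le q\mid V_K)\ge f/(1+\kappa)$ and,
for each $j\in K$ and each value of $V_{K\setminus\{j\}}$, the variable $P_j$ is uniform
and independent of $P_{K\setminus\{j\}}$.
\end{lemma}

The groups can be found on pilot rows. A plain pilot wastes the marginal evidence in
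those rows, so the next algorithm removes that evidence before searching and uses it
afterwards. The features are i.i.d.\ with law $\pi$, and features and response take
finitely many values. The algorithm uses a working joint law $p(x_1,\dots,x_k,y)$ that is
symmetric in the features and has feature marginal $\pi^{\otimes k}$. For $|C|\le k$ put
\begin{equation}\label{eq:L}
L_C=\prod_i\frac{p(y_i\mid\bx_{i,C})}{p(y_i)} .
\end{equation}
Superscripts $(1)$ and $(2)$ restrict the product to the first $n_1$ rows and to the
other rows. If some $p(y_i)=0$, the algorithm returns independent uniform variables.

\begin{algo}[Search without marginal evidence, then test]\label{alg:search}
Fix $n_1$ and $\epsilon,\eta>0$. Steps 1 and 2 use the first $n_1$ rows only.

\noindent{\bf Step 1.} Let $\mathcal G$ be the group of row permutations that preserve
$\by$, and let $m_j$ be the table of counts of $(x_{i,j},y_i)$. For a table $m$, let
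$\bx(m)$ be the column with table $m$ that is sorted within each value of $y$. Draw
$\tau_j$ uniformly from $\{\tau\in\mathcal G:\tau\bx(m_j)=\bX_j\}$. Let $m_j^*$ be the
table of an independent draw from $\prod_ip(x_1=\cdot\mid y_i)$, and set
$\bX_j^*=\tau_j\bx(m_j^*)$.

\noindent{\bf Step 2.} Flag a $k$-set $K$ if the empirical law of $(\bX_K^*,\by)$ is
within $\epsilon$ of $p$ in total variation. A \emph{block} is a flagged set that meets
no other flagged set.

\noindent{\bf Step 3.} Let $V_j$ consist of $m_j$ and the last $n-n_1$ entries of
$\bX_j$, and put $\Lambda_C=L_C^{(2)}\prod_{j\in C}L_{\{j\}}^{(1)}$. For each block $K$,
independently, apply Lemma \ref{lem:block} with $q=\alpha/d$,
$\kappa=(1+d^{-\eta}/\alpha)^k-1$ and
\[
f=I\big\{\Lambda_K>0,\ \Lambda_K\ge d^{(1+\eta)|B|}\Lambda_{K\setminus B}
\text{ for all }B\subseteq K\big\}.
\]
Give the other features independent uniform $p$-values.
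\end{algo}

The last construction needs no working model. A \emph{selector} $\hat S$ maps an
$n\times d'$ matrix and a response to a subset of $[d']$. We require it to be equivariant
under permutations of the columns, which random relabeling ensures.

\begin{algo}[From a selector to exact $p$-values]\label{alg:two}
The features are i.i.d.\ with law $\pi$, there are $2n$ rows, and
$d'\ge d+d/(\alpha\delta)$ for some $\delta\in(0,1)$.

\noindent{\bf Step 1.} Append $d'-d$ fresh columns with law $\pi^{\otimes n}$ to the
first $n$ rows, and let $K$ be the output of $\hat S$. If $K=\emptyset$ or
$K\not\subseteq[d]$, return independent uniform variables.

\noindent{\bf Step 2.} On the last $n$ rows, let $f(\bX_K)$ be the probability that
$\hat S$ returns $K$ when $\bX_K$ and $\by$ are kept and the other $d'-|K|$ columns are
fresh.

\noindent{\bf Step 3.} Apply Lemma \ref{lem:block} to these columns with $q=\alpha|K|/d$
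and $\kappa=\delta/(1-\delta)$. Give the other features independent uniform $p$-values.
\end{algo}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Overview}

Exactness never depends on the response model. The following conditions are used only to
evaluate power.

\begin{condition}\label{c:gauss}
The model is $y=\bx^\top\bbeta+\varepsilon$, with independent
$\bx\sim\mathcal N(\mathbf 0,\bSigma)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ and
fixed $\sigma>0$. The eigenvalues of $\bSigma$ are bounded away from $0$ and $\infty$,
and $\|\bOmega\|_1$ is bounded. The support $S$ of $\bbeta$ has at most $s$ elements,
where $s\ge1$ and $s\log d=o(n)$.
\end{condition}

\begin{condition}\label{c:sym}
The features are i.i.d.\ with a fixed law $\pi$. The response is generated from $\bx_H$
by a fixed kernel that is symmetric in its $k\ge2$ arguments, and all spaces are standard
Borel. The mutual informations $J_c={\rm I}(\bx_C;y)$, for $C\subseteq H$ with $|C|=c$,
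satisfy $0<J_k<\infty$. The set $H$ is uniform among $k$-subsets of $[d]$, and
$n/\log d\to N\in(0,\infty)$.
\end{condition}

Condition \ref{c:gauss} allows much larger sparsity than Theorem 1 of Chang et al.\
(2025), but requires a Gaussian design. Condition \ref{c:sym} describes the boundary
$n\asymp s\log d$ for bounded sparsity. It includes linear and logistic models with equal
coefficients, as well as pure interactions.

\subsection{Main results}

\begin{theorem}\label{thm:gauss}
For $\bx\sim\mathcal N(\mathbf 0,\bSigma)$, Algorithm {\rm\ref{alg:gauss}} is exact. Now
let Condition {\rm\ref{c:gauss}} hold. Take $\delta\to0$ with
$\delta\gg\max\{sn^{-1}\log d,(\log d)^{-1/2}\}$, and take the Lasso penalty to be a
sufficiently large constant multiple of $\sigma(n_0^{-1}\log d)^{1/2}$. For $j\in S$ put
$\omega_j=\sum_{l\in S}|\Omega_{j,l}|$. Fix $\rho>0$ and $\eta\in(0,1)$.
\begin{itemize}
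\item[\rm(i)] We have $\PP(P_j\le d^{-\rho})\to1$, uniformly over $j\in S$ with
$n\beta_j^2\ge2(1+\eta)\rho\sigma^2\omega_j\log d$. If there are $d^{1-\rho+o(1)}$ such
signals, the expected fraction of them rejected by {\rm BH} tends to one.
\item[\rm(ii)] For every valid rule, $\PP(P_j\le d^{-\rho})\to0$ whenever
$n\beta_j^2\le2(1-\eta)\rho\sigma^2\Omega_{j,j}\log d$.
\end{itemize}
\end{theorem}

\begin{remark}
The two bounds match if $\Omega_{j,l}=0$ for the other $l\in S$. For the independent
statistics of Chang et al.\ (2025), the variance factor that plays the role of $\omega_j$
is $2/D_{j,j}\ge\Omega_{j,j}$. When $\bSigma=\bD=\bI_d$ it equals $2$, whereas
$\omega_j=1$. For clustered signals one may replace $\sum_{l\in A}|\Omega_{j,l}|$ in Step
2 by $2/D_{j,j}$, for any diagonal $\mathbf 0\prec\bD\preceq2\bSigma$. The same proof then
gives exactness and (i) with $\omega_j=2/D_{j,j}$.
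\end{remark}

\begin{theorem}\label{thm:sharp}
Let Condition {\rm\ref{c:sym}} hold. Rules may depend on the kernel but not on $H$. Define
\[
N_{\rm valid}=\frac k{J_k},\qquad
N_{\rm exact}=\min\Big\{\frac1{J_1},\frac{2k-1}{J_k}\Big\}.
\]
\begin{itemize}
\item[\rm(i)] If $N<N_{\rm exact}$, then $\PP(H\subseteq\cR)\to0$ for every sequence of
exact rules. More generally, for $b\in[k]$ we have $\PP(|\cR\cap H|\ge b)\to0$ if
\begin{equation}\label{eq:Nb}
N<\min\Big\{\frac{k-b+1}{J_{k-b+1}},\frac{k+b-1}{J_k}\Big\}.
\end{equation}
\item[\rm(ii)] If $N>N_{\rm exact}$, some exact rules have $\PP(H\subseteq\cR)\to1$.
\item[\rm(iii)] If $N>N_{\rm valid}$, some valid rules have $\PP(P_H\le\alpha/d)\to1$, so
that Bonferroni's procedure finds all signals. If $N<N_{\rm valid}$, any procedure with
${\rm FDR}\le\alpha$ finds all signals with probability at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

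Part (iii) restates the known recovery threshold in terms of $p$-values and is included
for comparison. Parts (i) and (ii) are the new results.

\begin{remark}\label{rem:lin}
Let $y=\beta\sum_{j\in H}x_j+\varepsilon$, with standard normal features,
$\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\gamma=\beta^2/\sigma^2>0$. Then
\[
J_c=\frac12\log\frac{1+k\gamma}{1+(k-c)\gamma},\qquad
\frac{N_{\rm exact}}{N_{\rm valid}}=\min\Big\{\frac{J_k}{kJ_1},\,2-\frac1k\Big\}>1 .
\]
The ratio tends to one as $\gamma\to0$ and equals $2-1/k$ for large $\gamma$. For $k=15$
and $\gamma=1/4$, the two thresholds are about $19.3\log d$ and $37.0\log d$. The loss
affects more than the last signal. For large $\gamma$ the minimum in \eqref{eq:Nb} is its
second term, so at $N=(1+\theta)N_{\rm valid}$ with $\theta\in(0,1)$ the limiting expected
fraction of signals found is at most $\theta+1/k$.
\end{remark}

\begin{theorem}\label{thm:two}
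For i.i.d.\ features, Algorithm {\rm\ref{alg:two}} is exact. Suppose that $y$ depends on
$\bx$ only through $\bx_H$, in an arbitrary way, where $\emptyset\ne H\subseteq[d]$. Let
$p_*$ be the probability that $\hat S=H$ on $n$ observations with $d'-d$ appended noise
features. Then, with $2n$ observations, $\PP(H\subseteq\cR)\ge(1-\delta)p_*^2$.
\end{theorem}

This holds for all $n$, $d$ and $|H|$. For fixed $\delta$, the extra features change
$\log d$ only by an additive constant. Remark \ref{rem:lin} therefore shows that the factor
two cannot be replaced by a smaller constant, even in Gaussian linear models.

\subsection{Dependent non-Gaussian features}

Theorem T3 of Chang et al.\ (2025) extends their asymptotic guarantee to well-conditioned
sub-Gaussian designs, using knockoffs that match two moments. The next example shows that
this extension has no exact counterpart of comparable power.

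Let $d\equiv1\pmod 3$. For $\bz\in\{0,1\}^d$ let $m(\bz)\in\{0,1,2\}$ be the residue of
$\sum_jz_j$ modulo $3$. Give $\bz$ weight $2^{-d}$ if $m(\bz)=2$ and weight $1$ otherwise,
normalize, and put $x_j=2z_j-1$.

\begin{theorem}\label{thm:k}
This design has full support on $\{-1,1\}^d$, mean zero, bounded sub-Gaussian norm, and
$\|\bSigma-\bI_d\|_1=O(d2^{-d})$. Let $y=\beta\sum_{j\in H}x_j+\varepsilon$ with
independent $\varepsilon\sim\mathcal N(0,\sigma^2)$, where $1\le k=|H|\le d^{1/3}$,
$n\le d$, $\beta>0$ and $k\beta^2\le\sigma^2$. Let power mean the expected fraction of $H$
rejected. For an absolute constant $C$, the following hold.
\begin{itemize}
\item[\rm(i)] If $n\beta^2/\sigma^2=o(k\log d)$, the power of {\rm BH} tends to zero for
every exact rule. The same holds for every rule such that $\PP(P_j\le t\mid P_{-j})\le t$
for all $j$ and $t$ and all response models satisfying $H_{0,j}$.
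\item[\rm(ii)] If $n\beta^2/\sigma^2\ge Ck\log d$, some exact rule gives {\rm BH} power
tending to one.
\item[\rm(iii)] If $n\beta^2/\sigma^2\ge C\log d$, some valid rule gives Bonferroni's
procedure power tending to one.
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:disc}

For Gaussian designs as in Condition \ref{c:gauss}, the independence obtained by Chang et
al.\ (2025) can be made exact and free of the response model while $s\log d=o(n)$. A cost
is unavoidable at the boundary $n\asymp s\log d$, and also for some well-conditioned
designs that are not Gaussian. These are costs of independence and not of FDR control, as
parts (iii) of Theorems \ref{thm:sharp} and \ref{thm:k} show.

Two ideas in the proofs have relatives elsewhere. For independent features, exactness says
that the law of $\bX_B$ given the $p$-values depends only on $P_B$. This is the
non-signaling property of quantum information theory. Lemma \ref{lem:block} is close in
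spirit to non-signaling codes for multiple-access channels (Fawzi and Ferm\'e, 2024), and
Theorem \ref{thm:sharp}(i) to the monogamy of non-signaling correlations (Masanes et al.,
2006). Our counting step uses high moments in the manner of Janson et al.\ (2004).

The results have three limitations. First, Theorem \ref{thm:sharp}(i) uses the full
conditional property in Definition \ref{def}. Unlike Theorem \ref{thm:k}(i), it does not
cover $p$-values that are only conservative or only unconditionally independent. Second,
the sharp constant is proved for fixed $k$ and symmetric models. Third, Algorithms
\ref{alg:search} and \ref{alg:two} establish what is statistically possible and are not
computationally efficient.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aksoylar, C., Atia, G. and Saligrama, V. (2017). Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. \emph{IEEE Trans. Inform. Theory} 63.\par
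Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.\par
Barber, R. F. and Cand\`es, E. J. (2019). A knockoff filter for high-dimensional selective inference. \emph{Ann. Statist.} 47.\par
Bates, S., Sesia, M., Sabatti, C. and Cand\`es, E. (2020). Causal inference in genetic trio studies. \emph{Proc. Natl. Acad. Sci.} 117.\par
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. \emph{J. R. Stat. Soc. B} 57.\par
Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.\par
Biswas, A. and Ramdas, A. (2026). Improving the adjusted Benjamini--Hochberg method using e-values in knockoff-assisted variable selection. arXiv:2602.11610.\par
Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.\par
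Chakraborty, A., Lee, J. and Katsevich, E. (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.\par
Chang, J., Li, C., Tang, C. Y. and Zhu, Z. (2025). Controlling the false discovery rate in high-dimensional linear models using model-X knockoffs and $p$-values. arXiv:2505.16124.\par
Csisz\'ar, I. and K\"orner, J. (2011). \emph{Information Theory}, 2nd ed. Cambridge University Press.\par
Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.\par
Fawzi, O. and Ferm\'e, P. (2024). Multiple-access channel coding with non-signaling correlations. \emph{IEEE Trans. Inform. Theory} 70.\par
Gimenez, J. R. and Zou, J. (2019). Improving the stability of the knockoff procedure. \emph{AISTATS}.\par
Gray, R. M. (2011). \emph{Entropy and Information Theory}, 2nd ed. Springer.\par
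Janson, S., Oleszkiewicz, K. and Ruci\'nski, A. (2004). Upper tails for subgraph counts in random graphs. \emph{Israel J. Math.} 142.\par
Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. \emph{IEEE Trans. Inform. Theory} 57.\par
Li, S. and Cand\`es, E. J. (2021). Deploying the conditional randomization test in high multiplicity problems. arXiv:2110.02422.\par
Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.\par
Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. \emph{Biometrika} 109.\par
Masanes, Ll., Ac\'in, A. and Gisin, N. (2006). General properties of nonsignaling theories. \emph{Phys. Rev. A} 73.\par
Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.\par
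Sarkar, S. K. and Tang, C. Y. (2022). Adjusting the Benjamini--Hochberg method for controlling the false discovery rate in knockoff-assisted variable selection. \emph{Biometrika} 109.\par
Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory} 63.\par
Wang, W. and Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. \emph{Biometrika} 109.\par}

\clearpage\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section \ref{sec:A} proves the theorems and Section \ref{sec:B} proves the lemmas. The
letters $C$ and $c_0$ denote positive constants that may change from line to line.

\section{Proofs of Theorems \ref{thm:gauss}--\ref{thm:k}}\label{sec:A}

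The lower bounds use two more lemmas.

\begin{lemma}\label{lem:cond}
Let the features be independent, and let $\by$ be independent of $\bX$ under $\PP_0$. For
an exact rule, $W\subseteq[d]$ and $q\in(0,1)$, put $\QQ=\PP_0(\cdot\mid P_W\le q)$. For
every $B\subseteq[d]$ and every event $E$ determined by $(\bX_B,\by)$,
\[
\QQ(E)=q^{-|B\cap W|}\,\PP_0(E,\ P_{B\cap W}\le q).
\]
\end{lemma}

\begin{lemma}\label{lem:size}
Let $k\ge1$. Suppose that $\PP(P_j\le t\mid P_{-j})\le t$ for all $t$ and all but at most
$k$ indices $j$. If $m/k\to\infty$, then $\PP(|\cR|\ge m)\to0$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:gauss}}

\paragraph{Exactness.}
Fix $\by$ and condition on both pilot batches. In each remaining row, direct calculation
gives ${\rm Var}(\bu_A)=\bDelta^{-1}$ and ${\rm Cov}(\bu,\bx)={\rm Var}(\bu)$. Hence
${\rm Cov}(\bu,\bv)=\mathbf 0$. By joint normality, for $j\in A$ the column $\bU_j$ is
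independent of $(\bV,\bU_{-j})$. This pair determines $\bX_{-j}$ on these rows, $\br$, and
every $t_l$ with $l\ne j$. Given the pair, $t_j$ is standard normal. The uniform $p$-values
of Step 4 are independent of everything else, so the rule is exact.

\paragraph{Part (i).}
Let $\bh=\bbeta-\hat\bbeta$. For a Gaussian design with eigenvalues bounded away from $0$
and $\infty$, and $s\log d=o(n_0)$, the Lasso with the stated penalty has
$|\bh|_2^2=\Op(sn_0^{-1}\log d)=\op(1)$ (Bickel et al., 2009; Raskutti et al., 2010).
Condition on the first batch and assume $|\bh|_2\le1$. Then $b_l-\beta_l$ is an average of
$n_0$ centered copies of $(\bOmega\bx)_l(\bx^\top\bh+\varepsilon)-h_l$, so
\begin{equation}\label{eq:b}
\E(b_l-\beta_l)^2\le C/n_0\qquad(l\in[d]).
\end{equation}
For $l\notin S$ this gives $\PP(l\in A)\le C/(\delta^2\log d)\to0$. Since $\|\bOmega\|_1$
is bounded, $\sum_{l\in A}|\Omega_{j,l}|\le\omega_j+\op(1)$.

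Let $j$ satisfy the signal condition. Since $\omega_j\ge\Omega_{j,j}\ge c_0$, we have
$\beta_j^2\ge c_0n^{-1}\log d$ and $n_0\beta_j^2\to\infty$. By \eqref{eq:b},
$b_j/\beta_j\to1$ in probability. Hence $\PP(j\in A)\to1$, and
\begin{equation}\label{eq:sig}
\frac{n\beta_j^2}{\Delta_j}\ge\{1-\op(1)\}\min\Big\{\frac{n\beta_j^2}{\omega_j},
\frac{\log d}{\delta}\Big\}\ge\{1-\op(1)\}\,2(1+\eta)\rho\sigma^2\log d .
\end{equation}

Given the pilots, each residual $r=\varepsilon+\bu^\top\bbeta+\bv^\top\bh$ is a sum of three
independent terms. The last has variance at most $\bh^\top\bSigma\bh=\op(1)$. Using both
entries of the maximum that defines $\Delta_l$, the second has variance
\[
\sum_{l\in A\cap S}\frac{\beta_l^2}{\Delta_l}
\le\frac{2s\log d}{\delta n}+C\sum_{l\in S}(b_l-\beta_l)^2=\op(1).
\]
So the conditional correlation of $u_j$ and $r$ is
$\varrho=\{1+\op(1)\}\beta_j/(\sigma\Delta_j^{1/2})$. Regressing $u_j$ on $r$ shows that
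$t_j$ is distributed as $\varrho\chi_{n-2n_0}+(1-\varrho^2)^{1/2}Z$, with $Z$ standard
normal. By \eqref{eq:sig}, $t_j^2\ge2\rho\log d$ with probability tending to one, uniformly
in $j$. The first claim follows from $P_j\le e^{-t_j^2/2}$.

Suppose that there are $m=d^{1-\rho+o(1)}$ such signals. Apply the first claim with a
slightly larger $\rho$ and a smaller $\eta$. A fraction $1-\op(1)$ of the signals then have
$P_j\le\alpha m/(2d)$. When at least $m/2$ do, BH rejects all of these.

\paragraph{Part (ii).}
The vector $\bbeta'=\bbeta-\beta_j\bOmega\mathbf e_j/\Omega_{j,j}$ has $\beta_j'=0$. Put
$a^2=|\bX(\bbeta-\bbeta')|_2^2/\sigma^2=\{1+\op(1)\}n\beta_j^2/(\sigma^2\Omega_{j,j})$.
Under $\bbeta$, the log-likelihood ratio against $\bbeta'$ is $a^2/2+aZ$. It is at most
$(1-\eta/2)\rho\log d$ with probability tending to one. Validity under $\bbeta'$ gives
$\PP(P_j\le d^{-\rho})\le o(1)+d^{(1-\eta/2)\rho}d^{-\rho}\to0$. \qed

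\subsection{Proof of Theorem \ref{thm:sharp}}

Take $H=[k]$ for a moment. Independence of the features gives
$J_{c+1}-J_c={\rm I}(x_{c+1};y,x_1,\dots,x_c)$, and by symmetry this is nondecreasing in
$c$. Thus $c\mapsto J_c$ is convex, with $J_0=0$. Write $r_c=nJ_c/\log d$, so that
$r_c\to NJ_c$.

Let $\PP_H$ be the law with signal set $H$. Under $\PP_0$, let $\by$ have the same marginal
law but be independent of $\bX$. Define $L_C$ by \eqref{eq:L}, reading the ratios as
Radon-Nikodym derivatives; they exist because $J_k<\infty$. Then
${\rm d}\PP_H/{\rm d}\PP_0=L_H$, and $\E_0(L_H\mid\bX_C,\by)=L_C$ for $C\subseteq H$. For
$\epsilon>0$ put
\[
T_H=\big\{d^{r_{|C|}-\epsilon}\le L_C\le d^{r_{|C|}+\epsilon}\text{ for all }C\subseteq H\big\}.
\]
The law of large numbers gives $\PP_H(T_H)\to1$. By a change of measure and by Markov's
inequality, for every event $E$ and every $C\subseteq H$,
\begin{align}
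d^{-r_k-\epsilon}\,\PP_H(T_H\cap E)&\le\PP_0(T_H\cap E),\label{eq:low}\\
\PP_0(T_H\mid\bX_C,\by)&\le d^{r_{|C|}-r_k+2\epsilon}.\label{eq:up}
\end{align}

\subsubsection{Proof of part (i)}

The first claim is the case $b=k$. Define $h(c)=c+\max(0,c-k+b-1)$. This function is linear
on $[0,k-b+1]$ and on $[k-b+1,k]$. By \eqref{eq:Nb}, $NJ_c<h(c)$ at $c=k-b+1$ and at $c=k$,
and both sides vanish at $c=0$. By convexity there is $\eta\in(0,1)$ such that, for large
$d$,
\begin{equation}\label{eq:gap}
r_c\le h(c)-\eta\qquad(c\in[k]).
\end{equation}
Fix an integer $t>2/\eta$ and $0<\epsilon<\eta/\{2(k+3)\}$, and put $q=d^{-1+\epsilon}$.
Suppose that $\PP(|\cR\cap H|\ge b)$ is bounded away from zero along a subsequence. We reach
a contradiction in three steps.

\paragraph{Step 1: choosing the conditioning event.}
By Lemma \ref{lem:size} with $m=d^\epsilon$, all rejected $p$-values are at most $q$ with
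probability tending to one. Therefore
\[
\sum_H\ \sum_{A\subseteq H,\,|A|=b}\PP_H(T_H,\ P_A\le q)\ge c_0d^k .
\]
A uniformly random subset $W$ of $[d]$ has $W\cap H=A$ with probability $2^{-k}$. So there is
a fixed $W$ such that, with $\mathcal F=\{H:|H|=k,\ |H\cap W|=b\}$,
\begin{equation}\label{eq:W}
\sum_{H\in\mathcal F}\PP_H(T_H,\ P_{H\cap W}\le q)\ge c_0d^k .
\end{equation}
Let $\QQ=\PP_0(\cdot\mid P_W\le q)$. For $j\in W$, let $Z_j$ count the sets
$H\in\mathcal F$ that contain $j$ and for which $T_H$ occurs.

\paragraph{Step 2: the first moment.}
Lemma \ref{lem:cond} with $B=H$, together with \eqref{eq:low} and \eqref{eq:W}, gives
\[
\sum_{H\in\mathcal F}\QQ(T_H)=q^{-b}\sum_{H\in\mathcal F}\PP_0(T_H,\ P_{H\cap W}\le q)
\ge c_0d^{k+b-r_k-(k+1)\epsilon}.
\]
Every $H\in\mathcal F$ meets $W$, and $|W|\le d$. Hence, with $a=k+b-1-r_k$, some $j\in W$
satisfies
\begin{equation}\label{eq:first}
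\E_\QQ Z_j\ge c_0d^{a-(k+1)\epsilon}.
\end{equation}

\paragraph{Step 3: the $t$-th moment.}
Let $H_1,\dots,H_t\in\mathcal F$ contain $j$. Put $B_0=\{j\}$, $B_i=B_{i-1}\cup H_i$ and
$c_i=|H_i\cap B_{i-1}|\in[k]$. The set $H_i\setminus B_{i-1}$ has $k-c_i$ elements, and at
most $\min(b-1,k-c_i)$ of them lie in $W$. Under $\PP_0$ its columns are independent of
$(\bX_{B_{i-1}},\by)$, which determines $T_{H_1},\dots,T_{H_{i-1}}$. Apply Lemma
\ref{lem:cond} with $B=B_t$, use $q^{-1}\le d$, and apply \eqref{eq:up} successively. This
yields
\[
\QQ\Big(\bigcap_{i=1}^tT_{H_i}\Big)\le d^{|B_t\cap W|}\,\PP_0\Big(\bigcap_{i=1}^tT_{H_i}\Big)
\le d\prod_{i=1}^td^{\min(b-1,k-c_i)+r_{c_i}-r_k+2\epsilon}.
\]
Given $H_1,\dots,H_{i-1}$, there are at most $(kt)^kd^{k-c}$ choices of $H_i$ with $c_i=c$.
By \eqref{eq:gap},
\[
k-c+\min(b-1,k-c)+r_c-r_k=a-\{h(c)-r_c\}\le a-\eta .
\]
Summing over $H_t,\dots,H_1$ in turn gives
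\[
\E_\QQ Z_j^t\le d\,\big\{k(kt)^kd^{a-\eta+2\epsilon}\big\}^t .
\]
Jensen's inequality and \eqref{eq:first} now imply
$c_0\le k(kt)^kd^{1/t-\eta+(k+3)\epsilon}$. The exponent is negative, which is a
contradiction. \qed

\subsubsection{Proof of part (ii)}

If $NJ_1>1$, let $P_j$ be the randomization $p$-value of $L_{\{j\}}$. It depends only on
$(\bX_j,\by)$ and its own uniform variable, so the rule is exact. Markov's inequality gives
$P_j\le1/L_{\{j\}}$, and the latter is $\op(1/d)$ for $j\in H$.

We may therefore assume $NJ_1\le1$ and $NJ_k>2k-1$. Mutual information is the increasing
limit of its values along refining finite partitions that generate the $\sigma$-fields
(Gray, 2011). Discretize the response, and discretize all features by one common partition,
finely enough that $NJ_k>2k-1$ still holds. This cannot increase $J_1$, and it preserves
Condition \ref{c:sym}. A rule that is exact for the discretized data is exact for the
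original data. So we may assume finite alphabets and run Algorithm \ref{alg:search} with the
true law $p$.

The two inequalities give $J_k>(2k-1)J_1$, and hence
$0<(k-1)/(J_k-kJ_1)<(2k-1)/J_k<N$. We can thus choose $N_1<N$ and $\eta>0$ with
\begin{equation}\label{eq:N1}
N_1(J_k-kJ_1)>k-1,\qquad NJ_k-N_1(J_k-kJ_1)>k(1+\eta).
\end{equation}
Let $n_1=\lfloor N_1\log d\rfloor$. The tolerance $\epsilon$ is chosen in Step 2.

\paragraph{Step 1: exactness.}
Fix $\by$. The orbits of $\mathcal G$ are the sets of pilot columns with a given table. The
law $\pi^{\otimes n_1}$ is $\mathcal G$-invariant. So when $\bX_j$ has its null law, $\tau_j$
is uniform on $\mathcal G$ and independent of $V_j$. The law $\prod_ip(x_1=\cdot\mid y_i)$ is
also $\mathcal G$-invariant, so in this case it is the law of $\bX_j^*$.

The blocks are functions of $\by$ and $(\tau_l,m_l^*)_{l\in[d]}$. Conditioning on these and
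on $\bX_{-j}$ leaves the law of $V_j$ unchanged. The factor $L^{(1)}_{\{l\}}$ is a function
of $m_l$ with mean one, so $\sE_B\Lambda_K=\Lambda_{K\setminus B}$. By Markov's inequality,
$\sE_Bf\le d^{-(1+\eta)|B|}$. Thus Lemma \ref{lem:block} applies with the stated $\kappa$,
and $\kappa\to0$. The $p$-values outside the block of $j$ do not involve $V_j$, so the rule
is exact.

\paragraph{Step 2: $H$ is a block with probability tending to one.}
Under $\PP_H$ and for $j\in H$, the tables $m_j$ and $m_j^*$ have the same law given $\by$.
Their entries therefore differ by $\Op(n^{1/2})$. The sorted columns $\bx(m_j)$ and
$\bx(m_j^*)$ then differ in $\Op(n^{1/2})$ places, and so do $\bX_j$ and $\bX_j^*$. Hence $H$
is flagged with probability tending to one.

Let $K$ be a $k$-set with $C=K\cap H$ of size $c\in[k-1]$. Given $(\bX_H^*,\by)$, the columns
$\bX_l^*$ with $l\in K\setminus C$ are independent, with the law found in Step 1. By the
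method of types (Csisz\'ar and K\"orner, 2011, Chapter 2), the conditional probability that
$(\bX_K^*,\by)$ has empirical law $\nu$ is at most $\exp\{-n_1D_c(\nu)\}$, where
\[
D_c(\nu)={\rm KL}\Big\{\nu\ \Big\|\ \nu(\bx_C,y)\prod_{l\in K\setminus C}p(x_l\mid y)\Big\}.
\]
There are polynomially many $\nu$ in $n_1$, and $D_c$ is lower semicontinuous. Convexity
gives $(J_k-J_c)/(k-c)\ge(J_k-J_1)/(k-1)$, so
\[
D_c(p)=J_k-J_c-(k-c)J_1\ge\frac{k-c}{k-1}(J_k-kJ_1).
\]
By \eqref{eq:N1}, $N_1D_c(p)>k-c$. For small $\epsilon$, the set $K$ is therefore flagged
with probability $o(d^{-(k-c)})$. There are at most $2^kd^{k-c}$ such sets. So, with
probability tending to one, no other flagged set meets $H$.

\paragraph{Step 3: the $p$-values in $H$ are small.}
Let $B\subseteq H$ have $b\ge1$ elements. Under $\PP_H$, the ratio
$\log(\Lambda_H/\Lambda_{H\setminus B})/\log d$ converges in probability to
\[
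(N-N_1)(J_k-J_{k-b})+bN_1J_1\ge\frac bk\{NJ_k-N_1(J_k-kJ_1)\}>b(1+\eta).
\]
Here we used $J_k-J_{k-b}\ge bJ_k/k$ and \eqref{eq:N1}. Thus $f=1$ for $K=H$ with
probability tending to one. Lemma \ref{lem:block} gives $\PP_H(P_H\le\alpha/d)\to1$, and on
this event BH rejects all of $H$. \qed

\subsubsection{Proof of part (iii)}

Let $N>k/J_k$. Let $F_j$ be the event that $T_K$ occurs for some $k$-set $K\ni j$, and let
$a_j$ be its probability when only $\bX_j$ is redrawn. Put $P_j=a_j$ on $F_j$ and $P_j=1$
otherwise. This rule is valid. For $j\in H$ we have $\PP_H(F_j)\to1$. Group the sets $K$ by
$c=|K\cap H\setminus\{j\}|$ and use \eqref{eq:up} to obtain
\[
\E_Ha_j\le\sum_{c=0}^{k-1}2^kd^{k-1-c}\,d^{r_c-r_k+2\epsilon}.
\]
Since $r_k-r_c\ge(k-c)r_k/k$ and $\lim r_k>k$, this is $o(1/d)$ for small $\epsilon$. The
first claim follows from Markov's inequality.

Let $N<k/J_k$, let $\mathcal S$ be a rejection set with ${\rm FDR}\le\alpha$, and fix $m>k$.
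Then $\PP(|\mathcal S|>m)\le\alpha/(1-k/m)$. By \eqref{eq:low}, for small $\epsilon$,
\[
\PP(H\subseteq\mathcal S,\ |\mathcal S|\le m)
\le o(1)+d^{r_k+\epsilon}\binom mk\Big/\binom dk\to0 .
\]
Letting $m\to\infty$ proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:two}}

Condition on Step 1 and on $\by$, and write $k=|K|$. Let $B\subseteq K$ have $b$ elements.
Then $\sE_Bf$ is the probability that $\hat S=K$ when all $d'-k+b$ columns outside
$K\setminus B$ are fresh. By equivariance, each set formed by adding $b$ of these columns to
$K\setminus B$ is equally likely to be selected. Hence $\sE_Bf\le1/\binom{d'-k+b}{b}$, and
\[
\sum_{B\ne\emptyset}q^{-|B|}\sE_Bf\le\sum_{b\ge1}\Big\{\frac{k}{q(d'-k)}\Big\}^b
\le\sum_{b\ge1}\delta^b=\frac{\delta}{1-\delta}.
\]
So Lemma \ref{lem:block} applies and the rule is exact. We have $K=H$ with probability $p_*$.
Given this event, $\E f=p_*$, because the two halves of the sample are independent. Therefore
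$\PP(P_H\le\alpha|H|/d)\ge(1-\delta)p_*^2$, and on that event BH rejects all of $H$. \qed

\subsection{Proof of Theorem \ref{thm:k}}

\paragraph{The design.}
Since $d\equiv1\pmod3$, the map $\bz\mapsto\mathbf 1-\bz$ exchanges residues $0$ and $1$ and
fixes residue $2$. Thus $\E\bx=\mathbf 0$. Let $\zeta=e^{2\pi{\rm i}/3}$. Under the uniform
law, $|\E\zeta^{m(\bz)}|=2^{-d}$ and $|\E x_jx_l\zeta^{m(\bz)}|=3\cdot2^{-d}$ for $j\ne l$.
Our density with respect to the uniform law is a combination of $1$, $\zeta^m$ and
$\bar\zeta^m$ with bounded coefficients. So $\Sigma_{j,l}=O(2^{-d})$ for $j\ne l$, while
$\Sigma_{j,j}=1$. For large $d$ the density is at most $2$, which bounds the sub-Gaussian
norm, and $\PP\{m(\bz)=2\}\le2^{-d}$.

\paragraph{Part (i).}
Define $g(\bz)=\sum_{l\in H}x_l+1-2I\{m(\bz)=1\}$, and let $\QQ$ be the law of the sample
when $y=\beta g(\bz)+\varepsilon$. Since $|g-\sum_{l\in H}x_l|=1$, we have
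${\rm KL}(\PP\,\|\,\QQ)=n\beta^2/(2\sigma^2)$.

Fix $j\in H$ and $\bz_{-j}$. If $\sum_{l\ne j}z_l\equiv0\pmod 3$, both values of $z_j$ avoid
residue $2$ and give the same value of $g$. Otherwise exactly one value of $z_j$ avoids
residue $2$. Hence $g$ agrees on $\{m\ne2\}$ with a function $g_j$ of $\bz_{-j}$. The model
$y=\beta g_j+\varepsilon$ satisfies $H_{0,j}$, and its sample law is within $n2^{-d}$ of $\QQ$
in total variation. With $q=d^{-1/2}$, it follows that for $j\in B\subseteq H$,
\[
\QQ(P_B\le q)\le q\,\QQ(P_{B\setminus\{j\}}\le q)+2n2^{-d}.
\]
By induction, $\QQ(P_B\le q)\le q^{|B|}+2kn2^{-d}$. Fix $\theta\in(0,1)$, and let $E$ be the
event that at least $\theta k$ of the $p$-values in $H$ are at most $q$. For large $d$,
\[
\QQ(E)\le2^k(d^{-\theta k/2}+2kn2^{-d})\le d^{-\theta k/4}.
\]
The data-processing inequality gives
\[
\PP(E)\le\frac{{\rm KL}(\PP\,\|\,\QQ)+\log2}{\log\{1/\QQ(E)\}}
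\le\frac{2n\beta^2/\sigma^2+4\log2}{\theta k\log d}\to0 .
\]
By Lemma \ref{lem:size} with $m=d^{1/2}$, all rejected $p$-values are at most $q$ with
probability tending to one. The power is thus at most $\theta+o(1)$ for every $\theta$.

\paragraph{Part (iii).}
Let $a_j=x_j-\E(x_j\mid\bx_{-j})$. For a set $\mathcal I$ of rows, put
\[
T_j=\sum_{i\in\mathcal I}a_{i,j}y_i\Big/\Big(\sum_{i\in\mathcal I}y_i^2\Big)^{1/2}.
\]
Given $\bX_{-j}$, the $a_{i,j}$ are independent and centered, and each lies in an interval of
length $2$. By Hoeffding's inequality, the randomization $p$-value of $T_j$ is at most
$e^{-T_j^2/2}$ when $T_j>0$.

Let $j\in H$. The conditional variance of $x_j$ is $1$ when $\sum_{l\ne j}z_l\equiv0\pmod3$,
and the probability of this event tends to $1/2$. So
$\E(a_jy)=\beta\,\E\,{\rm Var}(x_j\mid\bx_{-j})\ge\beta/3$ for large $d$. The density bound
and $k\beta^2\le\sigma^2$ give $\E y^2\le3\sigma^2$ and $\E y^4=O(\sigma^4)$. By Chebyshev's
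inequality, as $|\mathcal I|\to\infty$,
\[
T_j\ge\frac{|\mathcal I|^{1/2}\beta}{6\sigma}-\Op(1).
\]
If $|\mathcal I|\beta^2/\sigma^2\ge200\log d$, the $p$-value is therefore at most $d^{-2}$
with probability tending to one, uniformly in $j\in H$. Taking $\mathcal I=[n]$ proves (iii).

\paragraph{Part (ii).}
Let $K$ contain the features whose $p$-value from part (iii), computed on the first half of
the rows, is at most $d^{-2}$. Then $\PP(K\not\subseteq H)\le1/d$, and each $j\in H$ lies in
$K$ with probability tending to one. Divide the second half into $|K|$ disjoint batches of
equal size, one for each $j\in K$. Let $P_j$ be the randomization $p$-value of $T_j$ on its
batch. Use independent uniform variables outside $K$, and also if the batches are empty.

Given the first half and $(\bX_{-j},\by)$, the variable $P_j$ is uniform and uses only the
entries of $\bX_j$ in its own batch. The other $p$-values use only entries in other batches.
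So the rule is exact. When $K\subseteq H$, each batch has at least $n/(4k)$ rows, and the
bound in part (iii) applies with $C=800$. \qed

\section{Proofs of Lemmas \ref{lem:block}--\ref{lem:size}}\label{sec:B}

\subsection{Proof of Lemma \ref{lem:block}}

For $B\subseteq K$ define
\[
w_B=\frac1{1+\kappa}\Big(\frac{1-q}{q}\Big)^{|B|}\sE_Bf,\qquad w_*=1-\sum_{B\subseteq K}w_B .
\]
The hypothesis gives $w_*\ge0$. With probability $w_B$, draw the $P_j$ independently, uniform
on $(q,1]$ for $j\in B$ and on $[0,q]$ for $j\in K\setminus B$. With probability $w_*$, draw
$P_K$ uniformly on the cube. The term $B=\emptyset$ gives
$\PP(P_K\le q\mid V_K)\ge f/(1+\kappa)$. The conditional density of $P_K$ at $\mathbf p$ is
\[
\frac{q^{-|K|}}{1+\kappa}\,\sE_{B(\mathbf p)}f+w_*,\qquad B(\mathbf p)=\{l:p_l>q\}.
\]
Integrating out $V_j$ replaces $B(\mathbf p)$ by $B(\mathbf p)\cup\{j\}$ and $w_*$ by
$\sE_{\{j\}}w_*$. The resulting density does not depend on $p_j$, which is the second claim.
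\qed

\subsection{Proof of Lemma \ref{lem:cond}}

Under $\PP_0$, each $P_j$ is uniform and independent of $(P_{-j},\bX_{-j},\by)$. For
$j\in W\setminus B$, this triple determines the event $E\cap\{P_{W\setminus\{j\}}\le q\}$.
Removing such indices one at a time gives
\[
\PP_0(E,\ P_W\le q)=q^{|W\setminus B|}\,\PP_0(E,\ P_{B\cap W}\le q).
\]
The case $B=\emptyset$ gives $\PP_0(P_W\le q)=q^{|W|}$. Dividing proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:size}}

If $|\cR|=r$, then at least $r-k$ of the indices covered by the hypothesis have
$P_j\le\alpha r/d$. By successive conditioning, the number of these is stochastically at most
a binomial variable with mean $\alpha r$. For $r\ge m$ and $m/k$ large,
$r-k\ge(1+\alpha)r/2$. Chernoff's bound gives $\PP(|\cR|=r)\le e^{-c_0r}$, where $c_0$ depends
only on $\alpha$. Summing over $r\ge m$ proves the lemma. \qed

\end{document}
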